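# Subquadratic mixing of a random-walk Metropolis algorithm with transformed linear predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a density on $\mathbb R^d$ whose negative logarithm is a sum of $n$ convex functions of linear predictors. No smoothness or strong convexity is assumed. We construct a Metropolis algorithm whose normal proposal comes from a logarithmic transformation of a few randomly selected predictors. It is tuned with the covariance of the target, known to a factor of two, and with two extreme quantiles of each predictor. From a warm start it reaches any fixed accuracy in $d^{4/3}(\log n)^{O(1)}$ iterations, with polynomial dependence on accuracy and warmness. The quantiles are not needed for uniform distributions on polytopes, or for multinomial logit posteriors with a conjugate prior and positive counts. In contrast, there are multinomial logit posteriors with $O(d)$ cells on which every random-walk Metropolis algorithm with a fixed symmetric proposal needs order $d^2$ iterations.

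## 1 Introduction

Johnson and Geyer (2010, 2012) showed that a change of variable can give a random-walk Metropolis algorithm a guarantee of geometric ergodicity. Their leading example is the posterior of a multinomial logit model. The guarantee does not say how the length of the run must grow with the number of parameters. We ask whether a transformation can lower the order of that growth, for all model matrices and all data.

Our targets have the form

$$\pi(x)=e^{-U(x)},\qquad U(x)=\sum_{i=1}^n\varphi_i(a_i^Tx),\qquad x\in\mathbb R^d, \tag{1}$$

where each $\varphi_i:\mathbb R\to(-\infty,\infty]$ is convex. This covers logistic, probit, Poisson and quantile regression with normal or Laplace priors, truncated normal distributions, and uniform distributions on polytopes. After one auxiliary variable is added it covers the multinomial logit posterior.

On this class no fixed proposal, and hence no linear transformation, does better than order $d^2$ in the worst case. We show that a logarithmic transformation of the predictors gives $d^{4/3}$, up to logarithms. The transformation is applied locally, and only to predictors that are close to an end of their range. The main step is to prove that at a typical point there are few independent predictors of this kind, with only logarithmic dependence on $n$.

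The result assumes a warm start and an approximate covariance matrix. For general $\varphi_i$ it also assumes approximate quantiles of the predictors. The cost of obtaining these is not counted. The dependence on accuracy is polynomial, and we do not know whether the exponent $4/3$ is best possible.

Section 2 describes earlier bounds and states two theorems that we use. Section 3 defines the algorithm and proves the main result, Theorem 4. Section 4 treats multinomial logit regression and proves the lower bound.

## 2 Mixing Bounds

A distribution is *$\Lambda$-warm* if its density is at most $\Lambda\pi$. We call $\pi$ *rounded* if

$$\tfrac12 I\preceq \operatorname{Cov}(\pi)\preceq 2I. \tag{2}$$

A linear transformation always achieves (2). The bounds quoted next count iterations from a warm start and omit logarithms.

For smooth, strongly log-concave targets, random-walk Metropolis mixes in $d$ times the condition number (Andrieu et al., 2024). Without smoothness the benchmark is $d^2$. This is the bound for the ball walk on a rounded convex body (Kannan et al., 1997; Klartag, 2023), and for hit-and-run (Zhang, 2026). Brešar and Mijatović (2026) use a radial transformation to carry bounds for convex bodies over to certain heavy-tailed targets.

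On a polytope with $n$ facets, the Dikin walk takes $nd$ iterations (Kannan and Narayanan, 2012), and a weighted version takes $d^2$ (Lu, 2026). Riemannian Hamiltonian Monte Carlo takes $n^{1/3}d^{4/3}\ge d^{5/3}$ iterations, each of which solves a differential equation (Gatmiry et al., 2024). These three methods need no rounding.

The closest algorithm to ours is the Dikin walk with a multiple of the identity added to its metric (Mangoubi and Vishnoi, 2023; Jiang and Chen, 2024). Its known worst-case bounds are at least quadratic in $d$. Gu et al. (2026) also use a Metropolis walk whose covariance depends on an auxiliary draw, as a subroutine of a polytope sampler. We know of no earlier subquadratic bound for a Metropolis random walk that holds on all rounded polytopes with polynomially many facets.

The first theorem we need is from Lovász and Simonovits (1993).

**Theorem 1.** *Let $P$ be a lazy kernel, reversible with respect to a density $\pi$, and let $0<s<1/2$. Suppose that $\int_S P(x,S^c)\pi(x)\,dx\ge\Phi\,\pi(S)$ whenever $s<\pi(S)\le1/2$. Then after $T$ steps from a $\Lambda$-warm start, the total variation distance to $\pi$ is at most $\Lambda s+\Lambda e^{-T\Phi^2/2}$.*

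The second is a form of the Poincaré inequality of Klartag (2023).

**Theorem 2.** *Let $X$ be log-concave in $\mathbb R^d$ with covariance at most $4I$, and let $Z$ be an independent standard normal vector. There is an absolute constant $C$ such that, with $R^2=C\log(2d)\ge 1$, every bounded $f$ satisfies*

$$\operatorname{Var}f(X)\le3\,\mathrm E\operatorname{Var}\big(f(X)\mid X+RZ\big).$$

We also use standard facts about log-concave densities on the line (Lovász and Vempala, 2007, Section 5), and the inequality $\mathrm E\,U\le\inf U+d$ (Bobkov and Madiman, 2011).

## 3 Variable Transformation Method

### 3.1 Variable Transformation

Let $\pi$ satisfy (1) and (2). We rescale the $\varphi_i$ so that $|a_i|=1$, and write $\theta_i=a_i^Tx$. The $a_i$ span $\mathbb R^d$, so $n\ge d$.

Fix an accuracy $\tau\in(0,\tau_0]$ and set

$$L=C_0\log\frac n\tau,\quad r=\Big(\frac\tau d\Big)^{1/3},\quad \alpha=\frac r{L^3},\quad\sigma=\frac{r^2}{L^4},\quad\kappa=\Big\lceil\frac{L^3}{r^2}\Big\rceil. \tag{3}$$

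Here $\tau_0$ is a small absolute constant and $C_0$ is a large one. The letters $C$ and $c$ denote positive absolute constants that do not depend on $C_0$. Thus $C/L$ can be made as small as we wish.

For each $i$ choose an open interval $J_i$, possibly unbounded, on which $\varphi_i$ is finite. Let

$$K=\{x:\theta_i\in J_i\text{ for all }i\}.$$

Each finite endpoint of a $J_i$ is called a *wall*. We write $K=\{s_1>0,\dots,s_m>0\}$, where $m\le2n$ and $s_j$ is affine with gradient $v_j$ equal to some $\pm a_i$.

For $t\in J_i$, let $\rho_i(t)\in(0,\infty]$ be the distance from $t$ to the complement of $J_i$. Define

$$\delta_i(t)=\alpha\min\{r,\rho_i(t)\},\qquad D_i(t,\delta)=\varphi_i(t+\delta)+\varphi_i(t-\delta)-2\varphi_i(t).$$

The walls are *admissible* if

$$\pi(K)\ge1-\tau, \tag{4}$$

$$\sum_i\mathrm E\big[D_i(\theta_i,4\delta_i(\theta_i));\ \theta_i\in J_i\big]\le\tau. \tag{5}$$

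The constraints of a polytope are admissible for its uniform distribution, since the left side of (5) is zero. Lemma 2 gives admissible walls for every target.

The transformation is $x\mapsto\big(x,(r\log s_j(x))_j\big)$, with $j$ running over a selected set of walls. It pulls the Euclidean metric back to $I+r^2\sum_j v_jv_j^T/s_j(x)^2$. We select the walls by a noisy version of the greedy rule of Woodruff and Yasuda (2022).

Let $\psi(z)=1/(1+e^{-z})$ and $h_j(x)=L\log(r^2/s_j(x)^2)$. Given $x$, start from $G_0=I$ and do the following for $j=1,\dots,m$.

1. Set $b_j=L\log\big(10/v_j^TG_{j-1}^{-1}v_j\big)$. If $\kappa$ walls have already been kept, set $b_j=\infty$ instead.
2. Draw $z_j=h_j(x)+\zeta_j$, where the $\zeta_j$ are independent with distribution function $\psi$.
3. If $z_j>b_j$, keep the wall, record $\omega_j=z_j$, and set $G_j=G_{j-1}+e^{z_j/L}v_jv_j^T$. Otherwise record $\omega_j=\emptyset$ and set $G_j=G_{j-1}$.

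The thresholds $b_j$ and the matrix $G=G_m$ are functions of the record $\omega$ alone. The density of the record is

$$p_x(\omega)=\prod_{j\text{ kept}}\psi'\big(z_j-h_j(x)\big)\prod_{j\text{ not kept}}\psi\big(b_j-h_j(x)\big). \tag{6}$$

One iteration of the *transformed walk* stays at $x$ with probability $1/2$. Otherwise it draws $\omega$ from $p_x$, proposes $y=x+\Delta$ with $\Delta\sim N(0,\sigma^2G^{-1})$, and accepts with probability

$$\min\Big\{1,\frac{\pi(y)p_y(\omega)}{\pi(x)p_x(\omega)}\Big\}. \tag{7}$$

We remove from the state space the null set where some $s_j$ vanishes. For fixed $\omega$, the move is a random-walk Metropolis update for the density proportional to $\pi(x)p_x(\omega)$. So the transformed walk is reversible with respect to $\pi$ itself, and is not confined to $K$.

### 3.2 Supporting Lemmas

The algorithm commutes with translations, so we take the mean of $\pi$ to be zero. Write $\|w\|=\max_i|a_i^Tw|$ and $H_i(t)=\mathrm E[\theta_i;\theta_i>t]$. We regard $\varphi_i''$ as a measure on the interior of the domain of $\varphi_i$, so that

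$$D_i(\theta,\delta)=\int(\delta-|\theta-t|)_+\,\varphi_i''(dt). \tag{8}$$

**Lemma 1.** *There is an absolute constant $c_0>0$ for which the following hold.*

*(a) The density $f_i$ of $\theta_i$ is at most $C$. Each of the events $\theta_i>c_0$ and $\theta_i<-c_0$ has probability at least $c_0$.*

*(b) If $\|w\|\le c_0$, then $U(w)\le\inf U+Cd$.*

*(c) $\sum_i\int H_i(t)\,\varphi_i''(dt)=\sum_i\operatorname{Cov}(\theta_i,\varphi_i'(\theta_i))\le d$.*

*Proof.* Part (a) holds for every centered log-concave variable with variance in $[1/2,2]$.

Let $\tilde\varphi_i\ge0$ be $\varphi_i$ minus a tangent line at zero. Then $\sum_i\mathrm E\tilde\varphi_i(\theta_i)=\mathrm EU-U(0)\le d$. By (a), $\tilde\varphi_i(\pm c_0)\le\mathrm E\tilde\varphi_i(\theta_i)/c_0$. Hence $U(w)+U(-w)-2U(0)\le Cd$ when $\|w\|\le c_0$. Part (b) follows, because $U(-w)\ge\inf U$ and $U(0)\le\mathrm EU\le\inf U+d$.

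For $0<\lambda<1$ we have $\mathrm E\,e^{U(X)-U(\lambda X)}\le\lambda^{-d}$. Jensen's inequality gives

$$\sum_i\mathrm E\big[\tilde\varphi_i(\theta_i)-\tilde\varphi_i(\lambda\theta_i)\big]\le d\log(1/\lambda).$$

The integrands are nonnegative. Divide by $1-\lambda$ and apply Fatou's lemma to get $\sum_i\mathrm E[\theta_i\tilde\varphi_i'(\theta_i)]\le d$. The equality in (c) follows from Fubini's theorem and $\mathrm E\theta_i=0$. □

**Lemma 2.** *Suppose that, for each $i$, the probabilities that $\theta_i$ falls below $J_i$ and above $J_i$ both lie in $[e^{-L},\tau/(2n)]$. Then the walls are admissible.*

*Proof.* Each $J_i$ lies inside the support of $\theta_i$, so $\varphi_i$ is finite on it. A union bound gives (4).

The function $\delta_i$ is $\alpha$-Lipschitz. So $|\theta-t|\le4\delta_i(\theta)$ implies $t\in J_i$ and $\delta_i(\theta)\le2\delta_i(t)$. By (8), the $i$th term of (5) is at most

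$$64\int_{J_i}\delta_i(t)^2\sup_{|t'-t|\le8\delta_i(t)}f_i(t')\ \varphi_i''(dt). \tag{9}$$

Take $t\ge0$, the other case being symmetric. Let $\bar F$ be the survival function of $\theta_i$, and let $u$ be the upper end of $J_i$. The hazard rate $f_i/\bar F$ is nondecreasing, and its integral up to $u$ is at most $L$. So it is at most $L/(u-t')$ at any $t'<u$.

On the window in (9) the hazard rate is therefore at most $2L/\rho_i(t)$, and $\bar F(t')\le e^{16\alpha L}\bar F(t)\le2\bar F(t)$. Also

$$H_i(t)\ge\bar F(t)\,\mathrm E[\theta_i\mid\theta_i>0]\ge c_0^2\bar F(t).$$

The supremum in (9) is thus at most $CLH_i(t)/\rho_i(t)$. Since $\delta_i^2\le\alpha^2r\rho_i$, Lemma 1(c) bounds the sum in (5) by $CL\alpha^2rd=C\tau/L^5\le\tau$. □

For example, the ranges of the $\theta_i$ over $\lceil2nL/\tau\rceil$ independent draws from $\pi$ satisfy the hypothesis with probability at least $1-\tau$.

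Condition (5) bounds only an average. The next lemma lets us use it by passing to a smaller log-concave function. Lovász and Vempala (2007) use a different minorant for a similar purpose.

**Lemma 3.** *For admissible walls there is a function $Q\ge0$ on $K$ such that $U+Q$ is convex, $\int_KQ\pi\le\tau$, and*

$$\sum_iD_i(\theta_i,\delta_i(\theta_i))\le2Q(x).$$

*Proof.* Let $Q(x)=\sum_iQ_i(\theta_i)$, where

$$Q_i(\theta)=\frac12\int_{J_i}\big(2\delta_i(t)-|\theta-t|\big)_+\,\varphi_i''(dt).$$

If $|\theta-t|\le2\max\{\delta_i(\theta),\delta_i(t)\}$, then $\delta_i(\theta)$ and $\delta_i(t)$ are within a factor of two. So (8) gives

$$D_i(\theta,\delta_i(\theta))\le2Q_i(\theta)\le D_i(\theta,4\delta_i(\theta)),$$

which proves both inequalities.

For $\theta$ in a compact subinterval of $J_i$, only $t$ in a larger compact subinterval $J'$ contributes to $Q_i(\theta)$. On $J'$ the function $\varphi_i$ is affine plus $\frac12\int_{J'}|\theta-t|\,\varphi_i''(dt)$. Adding $Q_i$ replaces $|\theta-t|$ by $\max\{|\theta-t|,2\delta_i(t)\}$, which is convex in $\theta$. □

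For $x,x'\in K$ define

$$\operatorname{dist}(x,x')=\max\Big\{|x-x'|,\ \max_j\Big|\log\frac{s_j(x)}{s_j(x')}\Big|\Big\}.$$

The following is a version of the mixed isoperimetric inequality of Jiang and Chen (2024). We include a proof.

**Lemma 4.** *Let $\mu$ be a log-concave density on $K$ with covariance at most $4I$. Let $S_1,S_2,S_3$ partition $K$, with $\operatorname{dist}(S_1,S_2)\ge t$ for some $t\in(0,1]$. Then*

$$\mu(S_3)\ge ctL^{-1/2}\mu(S_1)\big(1-\mu(S_1)\big).$$

*Proof.* By inner approximation we may take $S_1$ and $S_2$ compact. Let $X\sim\mu$, and let $\nu$ be its conditional distribution given $X+RZ$, as in Theorem 2. We claim that

$$\nu(S_3)\nu(K)\ge(ct/R)\,\nu(S_1)\nu(S_2). \tag{10}$$

By the localization lemma (Kannan et al., 1995), it suffices to prove (10) for a probability density $f$ on a segment $(z_0,z_1)$ in $K$ such that $f(z)e^{z^2/(2R^2)}$ is log-concave. Let $F$ be its distribution function, and let $g=\log(F/(1-F))$. The variance of $f$ is at most $R^2$, so

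$$g'=\frac{f}{F(1-F)}\ge \frac cR.$$

If $f\le ef(z)$ on $(z_0,z)$, then $F(z)\le ef(z)(z-z_0)$. Otherwise $\log f$ has slope at most $-1/(z-z_0)$ beyond $z$, and $1-F(z)\le f(z)(z-z_0)$. The same argument applies at $z_1$. Since $s_j$ is affine and positive on the segment,

$$g'(z)\ge\frac1{e\min\{z-z_0,z_1-z\}}\ge\frac1e\,\big|(\log s_j)'(z)\big|.$$

Call $(u,u')\subset S_3$ a gap if one endpoint is in $S_1$ and the other is in $S_2$. Across a gap $g$ increases by at least $ct/R$. Therefore

$$F(u')-F(u)=\big(e^{g(u')-g(u)}-1\big)F(u)(1-F(u'))\ge\frac{ct}R\,F(u)(1-F(u')).$$

Every point of $S_1$ is separated from every point of $S_2$ by a gap. Summing over gaps proves (10).

It follows that $\nu(S_1)(1-\nu(S_1))\le(CR/t)\nu(S_3)$. Take expectations and apply Theorem 2 to the indicator of $S_1$. □

### 3.3 A Typical Point Is Near Few Independent Walls

Many walls can be close to a typical point, because walls can nearly coincide. We therefore count them by volume. For linearly independent $(v_j)_{j\in S}$, let $V(S)\le1$ be the volume of the parallelepiped they span, with $V(\emptyset)=1$. For $u>0$ and $x\in K$ put

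$$B_u(x)=\max_S\Big\{\log V(S)+\sum_{j\in S}\log\frac u{s_j(x)}\Big\}. \tag{11}$$

This function is nonnegative and convex in $x$. It vanishes if every $s_j(x)\ge u$.

**Theorem 3.** *If (1), (2) and (4) hold, then*

$$\pi\{x\in K:B_r(x)>CL^2rd/\tau\}\le C\tau.$$

*Proof.* We construct a one-to-one map that greatly expands the set in question while changing the density little.

*Step 1: very small values of $s_j$.* By (4) and Lemma 1(a), every $s_j(0)\ge c_0$. Let $\lambda=1-\tau/(c_0d)$. On $\lambda K\subset K$ every $s_j$ is at least $\tau/d$. Convexity and Lemma 1(b) give $U(\lambda x)\le U(x)+C\tau$. Hence

$$\pi(\lambda K)\ge\lambda^de^{-C\tau}\pi(K)\ge1-C\tau,$$

and we need only consider $x\in\lambda K$.

*Step 2: choice of scale.* Let $\Gamma=C_1L$ and $A=C_2\Gamma^2$, with absolute constants $C_1,C_2$ chosen below. Suppose that $x\in\lambda K$ and $B_r(x)>Ard/\tau$. Let $u$ be the smallest of $r,r/\Gamma,r/\Gamma^2,\dots$ for which $B_u(x)>Aud/\tau$. It exists and exceeds $\tau/d$, so it takes at most $L$ values.

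Let $S$ be the first maximizer in (11), in some fixed ordering of the subsets. Define

$$N=\lceil|S|+B_u(x)\rceil,\qquad g(x)=\sum_{j\in S}\frac{uv_j}{s_j(x)}.$$

The choice of $u$ gives

$$N\ge\max\{A,Aud\},\qquad B_{u/\Gamma}(x)\le N/\Gamma. \tag{12}$$

Fix $u$ and $N$, and let $E$ be the set of $x$ that produce them.

*Step 3: covering $g(E)$.* Put $\ell=\lceil N/\Gamma\rceil\le2N/\Gamma$. Let $S_0$ be a maximizer for $B_{u/(e\Gamma)}(x)$, and let $W$ be the span of its normals. Using $S_0$ in (11) at scale $u/\Gamma$ shows that $|S_0|\le B_{u/\Gamma}(x)\le\ell$. So there are at most $(m+1)^\ell$ possibilities for $S_0$. Fix one.

The component of $g(x)$ in $W$ has length at most $d^2/\tau$. It is therefore within Euclidean distance 1 of one of $(3d^2/\tau)^\ell$ points.

Adding an index to $S_0$ cannot increase the maximum at scale $u/(e\Gamma)$. Hence each $uv_j/s_j(x)$ is within $e\Gamma$ of $W$. The component of $g(x)$ orthogonal to $W$ thus lies in $e\Gamma N\mathcal C$. Here $\mathcal C$ is the convex hull of zero and the normalized nonzero projections of the $v_j$ on $W^\perp$.

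By Maurey's lemma, $\mathcal C$ is covered by $(m+1)^\ell$ Euclidean balls of radius $\ell^{-1/2}$ (Vershynin, 2018, Theorem 0.0.2). The dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986) covers the Euclidean unit ball by $\exp\{C\ell(\mathrm E\|Z\|)^2\}\le e^{CL\ell}$ balls of $\|\cdot\|$-radius $\ell^{-1/2}$. So $\mathcal C$ is covered by $e^{CL\ell}$ balls of $\|\cdot\|$-radius $1/\ell$.

Combining these covers, and using $\|\cdot\|\le|\cdot|$, we cover $g(E)$ by $e^{CL\ell}$ balls of $\|\cdot\|$-radius $1+e\Gamma N/\ell\le3\Gamma^2$. Choose $C_1$ so that their number is at most $e^{N/10}$.

*Step 4: expansion.* Let $z$ be the center of one ball, and let $E_z=\{x\in E:\|g(x)-z\|\le3\Gamma^2\}$. With $\eta=3\Gamma^2u/c_0$, define on $E_z$

$$\Psi(x)=\frac{x-ug(x)+uz}{1+\eta}.$$

The vector $-g(x)/u$ is a subgradient of the convex function $B_u$ at $x$. So $\Psi$ is strictly monotone, and hence one-to-one.

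On each of the finitely many pieces where $S$ is constant, $x-ug(x)$ agrees with a smooth map whose derivative is

$$I+\sum_{j\in S}\frac{u^2v_jv_j^T}{s_j(x)^2}.$$

The $|S|$ nonzero eigenvalues of the sum have product $e^{2B_u(x)}$. Since $1+t\ge2\sqrt t$, the determinant of the derivative is at least $2^{|S|}e^{B_u(x)}\ge2^{N-1}$.

Moreover $\Psi(x)=(x+\eta w)/(1+\eta)$ with $\|w\|\le c_0$. Convexity and Lemma 1(b) give $U(\Psi(x))\le U(x)+C\eta d$. Changing variables piece by piece, we obtain

$$1\ge\pi(\Psi(E_z))\ge2^{N-1}(1+\eta)^{-d}e^{-C\eta d}\,\pi(E_z).$$

By (12) we can choose $C_2$ so that $(1+\eta)^de^{C\eta d}\le e^{N/10}$. Summing over the balls gives $\pi(E)\le2^{1-N}e^{N/5}\le e^{-N/3}$. The sum of these bounds over $N\ge A$ and over $u$ is at most $\tau$. □

### 3.4 Acceptance and Overlap

Assume from now on that the walls are admissible. Define

$$\Omega=\{x\in K:B_r(x)\le\kappa/4\},\qquad\bar\pi=\pi e^{-Q}1_\Omega.$$

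The set $\Omega$ is convex, so $\bar\pi\le\pi$ is log-concave. Since $rd/\tau=r^{-2}$, Theorem 3 and Lemma 3 give an absolute constant $C_3$ with

$$\int\bar\pi\ge1-C_3\tau. \tag{13}$$

Let $q_j=\psi(h_j(x)-b_j)$ be the conditional probability of keeping wall $j$. At most $\kappa$ walls are kept, so $\mathrm E\sum_jq_j\le\kappa$.

Let $\ell_j(h)$ be the logarithm of the $j$th factor of (6), with $h$ in place of $h_j(x)$. Direct differentiation shows that for $|h-h_j(x)|\le1$,

$$|\ell_j'(h)|,\ |\ell_j''(h)|\le\begin{cases}1&\text{if $j$ is kept,}\\ e\,q_j&\text{otherwise.}\end{cases} \tag{14}$$

Write $R_x$ for the distribution of the pair $(\omega,y)$ proposed from $x$. For $a>0$ let

$$\mathcal A_x(a)=\{(\omega,y):\pi(y)p_y(\omega)\ge a\,\bar\pi(x)p_x(\omega)\}.$$

**Lemma 5.** *If $x\in\Omega$, then $R_x(\mathcal A_x(1/3))\ge0.4$.*

*Proof.* With probability at least $1-2me^{-L}$, every $|\zeta_j|\le L$. Each $e^{z_j/L}$ is then within a factor $e$ of $r^2/s_j(x)^2$. We work on this event.

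Suppose that $k$ walls are kept. Each multiplies the determinant by at least 11. On the other hand, expanding $\det G$ by the Cauchy–Binet formula over subsets of the kept walls gives

$$11^k\le\det G\le(1+e)^ke^{2B_r(x)}.$$

Hence $k\le2B_r(x)<\kappa$, and no threshold is infinite.

For a discarded wall, $v_j^TG^{-1}v_j\le10e^{-z_j/L}$. For a kept wall, $v_j^TG^{-1}v_j\le e^{-z_j/L}$. Together with $G\succeq I$, this gives

$$a_i^TG^{-1}a_i\le30\min\{r,\rho_i(\theta_i)\}^2/r^2.$$

By (3), $\delta_i(\theta_i)$ is at least $L/6$ conditional standard deviations of $a_i^T\Delta$. A normal tail bound and Markov's inequality now show that with probability at least $0.8$,

$$|a_i^T\Delta|\le\delta_i(\theta_i)\text{ for all }i,\qquad\sum_jq_j\le10\kappa. \tag{15}$$

On (15), Lemma 3 gives $\pi(x+\Delta)\pi(x-\Delta)\ge\bar\pi(x)^2$. Also $s_j(x\pm\Delta)=s_j(x)(1\pm u_j)$ with $|u_j|\le\alpha$. The two changes $-2L\log(1\pm u_j)$ in $h_j$ are each at most $4L\alpha$ in absolute value, and their sum is at most $4L\alpha^2$ in absolute value. Taylor's theorem and (14) yield

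$$\log\frac{p_{x+\Delta}(\omega)\,p_{x-\Delta}(\omega)}{p_x(\omega)^2}\ge-CL^2\alpha^2\kappa\ge-2.$$

So at least one of $(\omega,x+\Delta)$ and $(\omega,x-\Delta)$ lies in $\mathcal A_x(1/3)$. Both the event (15) and the distribution of $(\omega,\Delta)$ are invariant under $\Delta\mapsto-\Delta$, which proves the lemma. □

**Lemma 6.** *If $x,x'\in K$ and $\operatorname{dist}(x,x')\le t_0:=\sigma/L^2$, then $\|R_x-R_{x'}\|_{TV}\le0.1$.*

*Proof.* We have $|h_j(x)-h_j(x')|\le2Lt_0$. Given the earlier record, the score $\ell_j'(h_j(x))$ has mean zero. The chain rule for Kullback–Leibler divergence and (14) give

$$\mathrm{KL}(p_x\,\|\,p_{x'})\le CL^2t_0^2\,\mathrm E\sum_jq_j\le CL^2t_0^2\kappa\le C/L.$$

Since $|v_j^T(x-x')|\le2t_0s_j(x)$, the normal proposals contribute a further

$$\frac{\mathrm E\,(x-x')^TG(x-x')}{2\sigma^2}\le\frac{t_0^2}{2\sigma^2}\Big(1+4r^2\,\mathrm E\sum_{j\text{ kept}}e^{\zeta_j/L}\Big).$$

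The last expectation is at most $e\kappa+m\,\mathrm E[e^{\zeta_1/L};\zeta_1>L]\le e\kappa+1$. Because $r^2\kappa\le2L^3$, this contribution is also at most $C/L$. Pinsker's inequality completes the proof. □

### 3.5 Mixing of the Transformed Walk

**Theorem 4.** *Let $\pi$ be a density of the form (1) that satisfies (2), and let $0<\tau\le\tau_0$. Admissible walls exist. For any admissible walls and any $\Lambda$-warm start, the transformed walk is within total variation distance $C\Lambda\tau$ of $\pi$ at every time*

$$T\ge L^{15}(d/\tau)^{4/3},\qquad L=C_0\log(n/\tau).$$

*Proof.* Existence follows from Lemma 2. Fix a set $S$ with $4C_3\tau<\pi(S)\le1/2$. For $x\in\Omega$, let $\chi(x)$ be the $R_x$-probability that $\mathcal A_x(1/6)$ occurs and exactly one of $x,y$ lies in $S$. By (7) and reversibility, the kernel $P$ of the walk satisfies

$$\int_SP(x,S^c)\pi(x)\,dx\ge\frac1{24}\int\chi\,\bar\pi. \tag{16}$$

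Suppose that $x,x'\in\Omega$, that exactly one of them is in $S$, and that $\operatorname{dist}(x,x')\le t_0$. As in Andrieu et al. (2024), we label the points by their density, so that $\bar\pi(x)\ge\bar\pi(x')$.

By Lemma 6, the event $p_{x'}(\omega)>2p_x(\omega)$ has $R_x$-probability at most $0.1$. Outside it, $\mathcal A_x(1/3)$ is contained in $\mathcal A_x(1/6)\cap\mathcal A_{x'}(1/6)$. By Lemma 5 this intersection has $R_x$-probability at least $0.3$. Splitting it according to whether $y\in S$, and using Lemma 6 again, gives

$$\chi(x)+\chi(x')\ge0.2.$$

Let $S_1$ and $S_2$ be the parts of $\{x\in\Omega:\chi(x)<0.1\}$ inside and outside $S$, and let $S_3$ be the rest of $K$. We have shown that $\operatorname{dist}(S_1,S_2)\ge t_0$.

Let $\mu=\bar\pi/\int\bar\pi$. By (13), $\mu\le2\pi$, so its covariance is at most $4I$. Also $\mu(S)\ge\pi(S)/2$ and $\mu(S^c)\ge1/4$. If $\mu(S_1)\le\mu(S)/2$, then $\mu(S_3)\ge\pi(S)/4$. Otherwise Lemma 4 gives $\mu(S_3)\ge ct_0L^{-1/2}\pi(S)$.

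In both cases the right side of (16) is at least $(t_0/L)\pi(S)=r^2L^{-7}\pi(S)$. Apply Theorem 1 with $s=4C_3\tau$ and $\Phi=r^2/L^7$. For $T\ge L^{15}r^{-4}$ the distance is at most $4C_3\Lambda\tau+\Lambda e^{-L/2}\le C\Lambda\tau$. □

Taking $\tau=c\varepsilon/\Lambda$ gives accuracy $\varepsilon$ in $(d\Lambda/\varepsilon)^{4/3}$ iterations, up to logarithms.

An iteration evaluates $\pi$ once, which takes $O(nd)$ operations and one value of each $\varphi_i$. For fixed $\Lambda$ and $\tau$, the remaining work is of the same order on average, up to logarithms. Store the products $v_j^Tv_l$. With the Woodbury identity and an updated Cholesky factor, one threshold costs $O(\kappa^2)$ operations.

A wall with $|s_j|>r$ at both $x$ and $y$ has $b_j-h_j\ge L\log10$ at both points. This bound alone settles the selection and the test (7), except with probability $O(n10^{-L})$. The expected number of other walls is $O(\Lambda nr)$, by warmness, Lemma 1(a) and $\sigma\le r/L^4$. The expected cost is therefore

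$$O(nd+\Lambda nr\kappa^2)=O(\Lambda L^6nd/\tau).$$

For uniform distributions on polytopes, ball walk steps can be made cheaper than a full evaluation (Mangoubi and Vishnoi, 2019). In that case we claim an improvement only in the number of iterations.

## 4 Application to Multinomial Logit Regression

### 4.1 The Model

Suppose that there are $n$ cells, and let $y_i>0$ be the observed count plus the prior count in cell $i$. Let $M$ be an $n\times(d-1)$ model matrix such that $(\mathbf 1,M)$ has rank $d$. The conjugate posterior studied by Johnson and Geyer (2010) is proportional to

$$\exp\Big\{y^TM\beta-\Big(\sum_iy_i\Big)\log\sum_ie^{M_{i\cdot}\beta}\Big\}. \tag{17}$$

Following the multinomial–Poisson transformation (Baker, 1994), we add an intercept $\beta_0$ and consider

$$\pi(\beta_0,\beta)\propto\exp\sum_i\big(y_i\xi_i-e^{\xi_i}\big),\qquad\xi_i=\beta_0+M_{i\cdot}\beta. \tag{18}$$

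This density has the form (1). Integrating out $\beta_0$ is a gamma integral and returns (17).

Let $x$ be an invertible affine function of $(\beta_0,\beta)$ that satisfies (2). Then $\xi_i$ is a constant plus $A_ia_i^Tx$, with $|a_i|=1$. The known number $A_i>0$ is within a factor $\sqrt2$ of the standard deviation of $\xi_i$.

### 4.2 Walls for the Posterior

**Lemma 7.** $\sum_i\min\{A_i,A_i^2\}\,\mathrm Ee^{\xi_i}\le Cd$.

*Proof.* Let $W=\xi_i-\mathrm E\xi_i$ and $g(\lambda)=\log\mathrm Ee^{\lambda W}$. The inequality $e^t\ge1+t+t_+^2/2$ and Lemma 1(a) give $g(\lambda)\ge\log(1+c\lambda^2A_i^2)$ for $\lambda\ge0$. Take $\lambda=\min\{1,1/A_i\}$. By convexity,

$$\frac{\operatorname{Cov}(\xi_i,e^{\xi_i})}{\mathrm Ee^{\xi_i}}=g'(1)\ge\frac{g(\lambda)}\lambda\ge c\min\{A_i,A_i^2\}.$$

The covariances sum to at most $d$, by Lemma 1(c). □

**Theorem 5.** *Let (18) be rounded. Place a wall at $\xi_i=L$, with $K$ on the side $\xi_i<L$, for each cell with $A_i\ge1$, and use no other walls. These walls are admissible. Hence the bound of Theorem 4 holds for every such $M$ and all positive counts.*

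*Proof.* For a cell with a wall, Lemma 7 and Markov's inequality give $\Pr(\xi_i\ge L)\le Cde^{-L}$. This proves (4).

To check (5), we measure the increment in the units of $\xi_i$ and call it $\delta$. The second difference in (5) is at most $16\delta^2e^{\xi_i+4\delta}$.

If $A_i<1$, then $\delta=\alpha rA_i$, and the expectation is at most $C\alpha^2rA_i^2\,\mathrm Ee^{\xi_i}$.

If $A_i\ge1$, then $\delta=\alpha\min\{rA_i,L-\xi_i\}$, so $\delta^2\le\alpha^2rA_i(L-\xi_i)$. The range $-L\le\xi_i<L$ contributes at most $CL\alpha^2rA_i\,\mathrm Ee^{\xi_i}$. For $\xi_i<-L$ the second difference is at most $C\alpha^2rA_i|\xi_i|e^{\xi_i/2}$. The density of $\xi_i$ is at most $C/A_i$, so this range contributes at most $C\alpha^2r/n$.

By Lemma 7 the total is at most $CL\alpha^2rd\le\tau$. □

### 4.3 A Random Walk Without Transformation

We now show that no fixed proposal matches Theorem 5. The first step is a truncated normal density that loses its overlap with a translate quickly in every direction.

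**Lemma 8.** *There is an absolute constant $b$ with the following property. For every large $k$ there are $N\le Ck$ unit vectors $a_i\in\mathbb R^k$ such that the standard normal distribution conditioned on $K_b=\{x:\max_i|a_i^Tx|\le b\}$ has $\mathrm E|X|^2\ge k/2$, and its density $\nu$ satisfies*

$$\int\min\{\nu(x),\nu(x+z)\}\,dx\le e^{-c\sqrt k|z|}\qquad\text{for all }z. \tag{19}$$

*Proof.* Let $\gamma$ be standard normal measure, and let $p=\Pr(|Z_1|>b)$. Take $b$ to be a large constant, and then take $k$ large. Draw $N=\lfloor k/(b^5p)\rfloor$ independent uniform unit vectors.

If $|x|^2\ge(1-b^{-2})k$, then $\Pr(|a_i^Tx|>b)\ge p/2$. The remaining $x$ have $\gamma$-measure at most $e^{-k/(4b^4)}$. Thus $\mathrm E\gamma(K_b)\le2e^{-Np/2}$, and $\gamma(K_b)\le e^{-Np/3}$ with probability tending to one.

By Šidák (1967), the normal measure of an intersection of symmetric slabs is at least the product of their measures. So $\gamma(K_{2b})\ge e^{-Np/12}$ and $\gamma(K_b)\ge e^{-2k/b^5}$. The second bound, with $\gamma\{|x|^2\le3k/4\}\le e^{-k/64}$, proves $\mathrm E|X|^2\ge k/2$.

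Let $w_i$ be the integral of $\nu$ over the two facets of $K_b$ normal to $a_i$. Since $t\mapsto\log\gamma(K_t)$ is concave,

$$\sum_iw_i=\frac d{dt}\log\gamma(K_t)\Big|_{t=b}\ge\frac{Np}{4b}.$$

On $[-b,b]$ the density of $a_i^TX$ is the standard normal density times an even log-concave function. Hence

$$w_i\le\frac{2e^{-b^2/2}}{\sqrt{2\pi}\,(1-p)}\le2bp.$$

Slabs have Vapnik–Chervonenkis dimension $O(k)$. Their empirical frequencies therefore have expected uniform error $O(\sqrt{k/N})$, with an absolute constant (Vershynin, 2018, Section 8.3). This is much smaller than $b^{-3}$. So with probability at least $1/2$, every unit vector $z$ has at most $2N/b^3$ indices with $|a_i^Tz|\le b^{-3}k^{-1/2}$. Those indices carry at most half of $\sum_iw_i$. We can therefore fix the $a_i$ so that

$$\sum_iw_i|a_i^Tz|\ge c\sqrt k\,|z|\qquad\text{for all }z.$$

The left side of (19) is at most $\nu(K_b\cap(K_b-z))$. The function $t\mapsto\nu(K_b\cap(K_b-tz))$ is log-concave and equals 1 at zero. Its right derivative there is $-\frac12\sum_iw_i|a_i^Tz|$. This proves (19). □

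**Theorem 6.** *For every large $d$ there is a posterior (17), with at most $Cd$ cells and positive integer counts, that has the following property. For every symmetric increment distribution, there is a 2-warm start from which the random-walk Metropolis algorithm remains at total variation distance at least $1/5$ from the target at all times $T\le cd^2$. The same holds for (18).*

*Proof.* Let $k=d-2$, take $a_i$ and $b$ from Lemma 8, and write $\beta=(x,\beta_*)\in\mathbb R^k\times\mathbb R$. For a large integer $Y$, use the following cells.

| $M_{i\cdot}\beta$ | Count | Number of cells |
|---|---|---|
| $\pm x_j/\sqrt{2Y}$ | $Y$ | $2k$ |
| $\beta_*$ | $2Y$ | $1$ |
| $Y^{1/4}(\pm a_i^Tx-b\beta_*/\log2)$ | $1$ | $2N$ |

The rank condition holds. In (18), substitute

$$\beta_0=\log Y+u/\sqrt Y,\qquad\beta_0+\beta_*=\log(2Y)+v/\sqrt Y.$$

Up to a constant, the first two groups of cells contribute a concave function of $(x,u,v)$ to the log density. As $Y\to\infty$ it converges locally uniformly to $-|x|^2/2-ku^2-v^2$. By concavity it is eventually bounded above by a constant minus $|(x,u,v)|$.

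The linear terms from the third group are a constant plus $o(1)(|u|+|v|)$. The remaining terms from that group are nonpositive. Their sum tends to zero for $x$ in the interior of $K_b$, and to $-\infty$ for $x$ outside $K_b$. By dominated convergence, the marginal distribution of $x$ tends to $\nu$ in total variation. Fix $Y$ so that the distance is at most $k^{-2}$.

Under $\nu$ each coordinate has variance at most 1, so at least $k/3$ coordinates have variance at least $1/4$. Their densities are symmetric and at most 2. Let $f_j$ be $100x_j$ truncated to $[-1,1]$. For these coordinates, $f_j$ has posterior variance at least $0.9$.

Let $P$ be any random-walk Metropolis kernel for (17) or (18), and write $\mathcal E(f)=\langle f,(I-P)f\rangle$ in $L^2$ of the target. Consider an increment whose $x$-component is $z$. Taking a marginal can only increase the overlap of two densities. So by (19) the increment is accepted in stationarity with probability at most $e^{-c\sqrt k|z|}+2k^{-2}$. Therefore

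$$\sum_{j=1}^k\mathcal E(f_j)\le C\sup_z\,\min\{|z|^2,k\}\big(e^{-c\sqrt k|z|}+2k^{-2}\big)\le\frac Ck.$$

Some $f_j$ thus has variance at least $0.9$ and $\mathcal E(f_j)\le C/k^2$. Let $g=f_j-\mathrm Ef_j$, and start from the distribution with density $1+g/2$ relative to the target. This start is 2-warm.

Since $1-\lambda^T\le T(1-\lambda)$ on $[-1,1]$, the spectral theorem bounds the total variation distance at time $T$ below by

$$\tfrac14\langle g,P^Tg\rangle\ge\tfrac14\big(0.9-CT/k^2\big).$$

This is at least $1/5$ for $T\le cd^2$. □

The increment distribution in Theorem 6 is arbitrary. The bound therefore holds after every linear transformation, including exact rounding, and it covers random choices of a single coordinate. On the same posteriors, once rounded, Theorem 5 gives any fixed accuracy from every 2-warm start in $O(d^{4/3}\log^{15}d)$ iterations.

## References

Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Annals of Applied Probability*. **34**, 4022–4071.

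Baker, S. G. (1994). The multinomial-Poisson transformation. *The Statistician*. **43**, 495–504.

Bobkov, S. and Madiman, M. (2011). The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Transactions on Information Theory*. **57**, 4940–4954.

Brešar, M. and Mijatović, A. (2026). Diffeomorphic Markov chain Monte Carlo: fast mixing for heavy-tailed distributions. arXiv:2608.04284.

Gatmiry, K., Kelner, J. and Vempala, S. S. (2024). Sampling polytopes with Riemannian HMC: faster mixing via the Lewis weights barrier. *Conference on Learning Theory*.

Gu, A., Shi, B., Tian, K. and Yang, H. (2026). Polytope sampling at the speed of isoperimetry. arXiv:2610.23775.

Jiang, M. and Chen, Y. (2024). Regularized Dikin walks for sampling truncated logconcave measures, mixed isoperimetry and beyond worst-case analysis. arXiv preprint.

Johnson, L. and Geyer, C. J. (2010). Geometric ergodicity of a random-walk Metropolis algorithm for a transformed density. Technical Report 680, School of Statistics, University of Minnesota.

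Johnson, L. T. and Geyer, C. J. (2012). Variable transformation to obtain geometric ergodicity in the random-walk Metropolis algorithm. *Annals of Statistics*. **40**, 3050–3076.

Kannan, R., Lovász, L. and Simonovits, M. (1995). Isoperimetric problems for convex bodies and a localization lemma. *Discrete and Computational Geometry*. **13**, 541–559.

Kannan, R., Lovász, L. and Simonovits, M. (1997). Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. *Random Structures and Algorithms*. **11**, 1–50.

Kannan, R. and Narayanan, H. (2012). Random walks on polytopes and an affine interior point method for linear programming. *Mathematics of Operations Research*. **37**, 1–20.

Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, Paper 4.

Lovász, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures and Algorithms*. **4**, 359–412.

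Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*. **30**, 307–358.

Lu, Y. (2026). Quadratic mixing for the Lee–Sidford Dikin walk. arXiv:2610.22374.

Mangoubi, O. and Vishnoi, N. K. (2019). Faster polytope rounding, sampling, and volume computation via a sub-linear ball walk. *IEEE Symposium on Foundations of Computer Science*.

Mangoubi, O. and Vishnoi, N. K. (2023). Sampling from structured log-concave distributions via a soft-threshold Dikin walk. *Advances in Neural Information Processing Systems*. **36**.

Pajor, A. and Tomczak-Jaegermann, N. (1986). Subspaces of small codimension of finite-dimensional Banach spaces. *Proceedings of the American Mathematical Society*. **97**, 637–642.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*. **62**, 626–633.

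Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge: Cambridge University Press.

Woodruff, D. P. and Yasuda, T. (2022). High-dimensional geometric streaming in polynomial space. *IEEE Symposium on Foundations of Computer Science*.

Zhang, R. (2026). Hit-and-run mixes as fast as the ball walk. arXiv:2608.13487.
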